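# Sparse on Average: Minimax Rates for Locally Sparse Interaction Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the minimax rate for high-dimensional nonparametric regression when the set of relevant variables changes from point to point and is small only on average. The regression function has smoothness $\beta$ and interactions of order at most $r$, and the number of variables relevant at a random point has a bounded $p$th moment. The relevant set may move arbitrarily, and each of the $d$ variables may matter somewhere. For $d\ge n$, $\log d=o(n)$ and $\beta\ge r/2$, the minimax squared error is of order
$$n^{-\frac{2\beta}{2\beta+D}}+\Big(\frac{\log d}{n}\Big)^{\frac{2\beta}{2\beta+r-1}},\qquad D=\max_{1\le t\le r}t\Big(1+\frac{r-t}{p}\Big).$$
Average sparsity therefore removes the curse of dimensionality. The effective dimension $D$ equals $r$ exactly when $p\ge r-1$, and it is $\lfloor (r+1)^2/4\rfloor$ when only the mean is bounded. We also give the sharp rate for smaller $d$ and for growing sparsity. It is attained by an estimator that knows neither the sparsity nor $p$.

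## 1 Introduction

Suppose that we observe $n$ independent copies of $(\boldsymbol X,Y)$, where
$$Y=f(\boldsymbol X)+\varepsilon,\qquad \boldsymbol X\in[0,1]^d. \tag{1.1}$$
For large $d$, one can estimate $f$ only if it has some structure. A standard choice is the interaction model
$$f(x)=\sum_{|T|\le r}f_T(x_T) \tag{1.2}$$
with few nonzero terms. The case $r=1$ is the sparse additive model. This kind of sparsity is global: one short list of variables must explain the response throughout the population.

Lu, Kolar and Liu (2015) proposed to let the list vary. Their ATLAS model has $f(x)=f_1(x_1)+\sum_{j\ge2}f_j(x_j,x_1)$, and for each value $z$ of the "longitude" $x_1$ at most $s$ of the functions $f_j(\cdot,z)$ are nonzero. They localize in $x_1$ with a kernel and expand the other variables in a sieve. For smoothness two and fixed $s$, they obtain the squared error $n^{-2/3}\log(dn)$ under a restricted eigenvalue condition.

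In that model one known variable controls the relevant set, and the set is small everywhere. Both requirements fail if the population has subgroups defined by unknown variables, some of them rare and complicated. We ask what local sparsity can deliver without them.

Let $N_f(x)$ count the variables that can change $f(x)$ when moved alone. We assume that $f$ has the form (1.2), with any number of terms, and that $\mathbb EN_f^p\le s^p$. For fixed $s$, $d\ge n$ and $\beta\ge r/2$, we show that the minimax squared error is
$$n^{-\frac{2\beta}{2\beta+D}}+\Big(\frac{\log d}{n}\Big)^{\frac{2\beta}{2\beta+r-1}},\qquad D=\max_{t\in\{1,\dots,r\}}t\Big(1+\frac{r-t}{p}\Big). \tag{1.3}$$
For $p=1$ and $r=2,3,4,5$, the effective dimension is $D=2,4,6,9$.

To see why $D$ can exceed $r$, take $r=3$. Multiply a bump in $x_1$ of width $1/m$ by a sum of pairwise interactions among $m$ other variables. On average at most two variables are relevant. Yet there are about $m^2$ pairs, each with $m^2$ coefficients at resolution $1/m$. The main work is to show that no arrangement of rare subgroups does worse than examples of this type.

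The proof has three ingredients: (1) a randomized interpolation that moves $f$ to a finite grid while preserving its local sparsity, (2) a sharp count of the interactions that a function on the grid can have, and (3) a packing supported on rare subgroups.

### 1.1 Related Literature

This paper draws on two lines of work.

The first is high-dimensional nonparametric estimation. For fixed $d$, Stone (1994) obtained the rate $n^{-2\beta/(2\beta+r)}$ in model (1.2). Under global sparsity, minimax rates are due to Raskutti et al. (2012) for additive models, and to Dalalyan et al. (2014) and Yang and Tokdar (2015) for interaction models. These rates grow linearly in the number of nonzero components, which is unrestricted here.

Besides Lu et al. (2015), the closest work is Kohler et al. (2022). They study functions that depend on a few variables on each of finitely many polytopes, and their bound is linear in the number of polytopes. Jeong and Ročková (2023) let the smoothness vary over a partition into boxes, with a global set of relevant variables. Bodelet et al. (2026) consider linear models whose support changes over time. To our knowledge, the rate under a moment bound on the local sparsity was not known.

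The second line is the theory of influences. The mean $\mathbb EN_f$ is the total influence of Bourgain et al. (1992). Hatami (2012) described Boolean-valued functions of small total influence on product spaces, and Dinur et al. (2024) described low-degree, nearly Boolean functions on the biased cube. Biau (2026) uses a version of total influence as a sparsity measure in monotone regression on $\{0,1\}^d$. We need a sharp parameter count for real-valued functions. We borrow two ideas from this area: the lower bound of Nisan and Szegedy (1994) on the influence of a variable in a low-degree polynomial, and the replacement of a set family by its cores, as in the quasi-sunflower lemma of Rossman (2014).

### 1.2 Organization of the Paper

Section 2 defines the model and the estimator, and Section 3 gives the upper and lower bounds. Section 4 states the underlying approximation theorem and treats Hölder smoothness. Section 5 lists open questions. Section 6 proves the upper bound, and the appendices contain the remaining proofs.

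### 1.3 Notation

Let $[d]=\{1,\dots,d\}$, let $x_T$ be the subvector of $x$ indexed by $T$, and let $x_{-T}$ be the rest. A function has *order $r$* if it has the form (1.2). We write $P$ for the law of $\boldsymbol X$. We write $\nu=\bigotimes_j\nu_j$ for a product probability measure on $[0,1]^d$ whose marginal densities, also denoted $\nu_j$, lie in $[b,B]$ with $b>0$. The norms of $L^2(\nu)$ and $L^2(P)$ are $\|\cdot\|$ and $\|\cdot\|_P$.

Throughout, $r\ge2$ and $\beta\ge1$ are integers, $1\le p<\infty$, $n,d\ge2$ and $1\le s\le d$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $r,\beta,b,B$, on $L$ and $\sigma$ below, and on the tuning constants. When we say that $s$ is fixed, they may also depend on $s$.

## 2 Penalized Atlas Regression

In this section we define the function class and an estimator built from local pieces.

**Definition 2.1.** Variable $j$ is *relevant at $x$* if $z\mapsto f(z,x_{-j})$ is not almost everywhere constant. Let $N_f(x)$ be the number of variables relevant at $x$. The class $\mathcal F_d(s,p)$ consists of the functions of order $r$ such that
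$$\int N_f^p\,d\nu\le s^p,\qquad \sum_{j=1}^d\|\partial_j^\beta f\|^2\le sL^2,\qquad \|f\|_\infty\le L. \tag{2.1}$$

The derivatives are weak derivatives. For an additive function, $N_f$ is the number of nonconstant components. For an ATLAS function, $N_f(x)$ is at most one plus the number of $j$ with $f_j(\cdot,x_1)\not\equiv0$. Since $\partial_j^\beta f$ vanishes where $j$ is irrelevant, the second condition in (2.1) follows from the first if $|\partial_j^\beta f|\le L$ for all $j$.

Divide $[0,1]$ into $m$ equal *cells*. Let $\mathcal B_m$ be the space of functions that are polynomials of degree less than $\beta$ on each cell.

**Definition 2.2.** A *chart* of resolution $m$ is a triple $(T,Q,j)$, where $|T|\le r-1$, $Q\subset[0,1]^T$ is a product of cells, and $j\notin T$. It spans the functions
$$\mathbb 1\{x_T\in Q\}\,u(x_T)\,g(x_j),$$
where $g\in\mathcal B_m$ and $u$ is a polynomial of degree less than $\beta$ in each variable. An *atlas* $\mathcal A$ is a nonempty set of charts with a common resolution. We write $v(\mathcal A)$ for the number of variables that it uses.

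A chart localizes in $x_T$ and uses a sieve in $x_j$, following the kernel-sieve idea of Lu et al. (2015). Here each chart has its own longitude variables. Its span has dimension at most $\beta^rm$.

Split the sample into two halves. For an atlas $\mathcal A$ and a point $x$, add the observation $(x,0)$ to the first half and fit least squares over $\operatorname{span}(\mathcal A)$. Let $\widehat f_{\mathcal A}(x)$ be the fitted value at $x$, clipped to $[-L,L]$. The added observation is a device of Vovk (2001) and Azoury and Warmuth (2001), and it saves a logarithmic factor.

The estimator is $\widehat f=\widehat f_{\widehat{\mathcal A}}$, where $\widehat{\mathcal A}$ minimizes
$$\sum_{i\in\text{second half}}\big(Y_i-\widehat f_{\mathcal A}(\boldsymbol X_i)\big)^2+\lambda\,\mathrm{pen}(\mathcal A) \tag{2.2}$$
over all atlases of resolution $m\le n$. With $v=v(\mathcal A)$, the penalty is
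$$\mathrm{pen}(\mathcal A)=m+v\log(2d)+r|\mathcal A|\log(4vm).$$

### 2.1 Comparison to the Sieve Estimator

A group-sparse sieve estimator selects whole components $f_T$. Suppose that each cell of $x_1$ activates a different second variable. Such an estimator then fits $m$ bivariate components, or about $m^3$ coefficients. An atlas needs $m$ charts, or about $m^2$ coefficients. In addition, (2.2) charges $\log d$ once per variable, however many charts use it. This is why the two exponents in (1.3) differ.

### 2.2 Computational Algorithm

The search in (2.2) is combinatorial. For uniform covariates there is a polynomial-time alternative.

Let $\bar m$ be the largest power of two with $\bar m^r\le n/\log(dn)$. Take the orthonormal multiwavelet basis of $\mathcal B_{\bar m}$ (Alpert, 1993). It consists of the first $\beta$ Legendre polynomials and, for each dyadic interval longer than a cell, $\beta$ functions supported there and orthogonal to polynomials of degree less than $\beta$. Let $\Psi$ be the set of tensor products with at most $r$ nonconstant factors, and put
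$$\widetilde f=\sum_{\psi\in\Psi}\widehat\theta_\psi\mathbb 1\{|\widehat\theta_\psi|>2\tau\}\,\psi,\qquad \widehat\theta_\psi=\frac1n\sum_{i=1}^nY_i\psi(\boldsymbol X_i),\qquad \tau=C_0\sqrt{\frac{\log(dn)}n}. \tag{2.3}$$
This takes $O(n^2d^r)$ operations.

## 3 Theoretical Properties

We bound the risk in Section 3.1 and show in Section 3.2 that the bound cannot be improved.

### 3.1 Rate of Convergence

We use the following assumptions.

**(A1)** (Design) Every $g$ of order $r$ satisfies $\|g\|_P^2\le B\|g\|^2$.

**(A2)** (Noise) $\mathbb E[e^{z\varepsilon}\mid\boldsymbol X]\le e^{z^2\sigma^2/2}$ for all real $z$.

**(A3)** (Regression function) $f\in\mathcal F_d(s,p)$.

Assumption (A1) holds with $\nu=P$ for independent covariates with densities in $[b,B]$. It holds for dependent covariates if $dP/d\nu\le B$. It is only an upper bound, so no restricted eigenvalue condition is involved. The estimator uses neither $P$ nor $\nu$.

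Define
$$M(m)=m^r\max_{t\in[r]}\,s^t\min\Big\{m^{\frac{r-t}p},\frac ds\Big\}^{(t-p)_+},\qquad H(m)=M(m)+sm^{r-1}\log d. \tag{3.1}$$
Let $m_*$ be the smallest positive integer with $H(m)\ge ns\,m^{-2\beta}$, and set
$$\rho=s\,m_*^{-2\beta}. \tag{3.2}$$

**Theorem 3.1.** Under (A1)–(A3), if $\lambda$ is a sufficiently large constant depending on $L$ and $\sigma$, then
$$\mathbb E\|\widehat f-f\|_P^2\le C\rho.$$

The rate balances three errors. The squared bias at resolution $m$ is $sm^{-2\beta}$. Estimating the coefficients costs $M(m)/n$. Finding the variables that are visible at this resolution costs $sm^{r-1}\log d/n$. The proof is in Section 6.

**Proposition 3.2.** Assume (A2) and (A3), let $P=\nu$ be uniform, and let $\log(dn)\le n$. If $C_0$ is large enough, then with probability at least $1-1/n$,
$$\|\widetilde f-f\|^2\le C\rho\,(\log n)^{r-1}\log(dn).$$

### 3.2 Minimax Optimality

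Let $\mathcal R=\inf_{\check f}\sup_{f\in\mathcal F_d(s,p)}\mathbb E\|\check f-f\|^2$ be the minimax risk when $P=\nu$ is uniform and $\varepsilon\sim N(0,\sigma^2)$ is independent of $\boldsymbol X$.

**Theorem 3.3.** Suppose that $\beta\ge r/2$, $4r\le s\le d$ and $m_*\ge s^2$. Then
$$c\rho\le\mathcal R\le C\rho.$$

The condition $m_*\ge s^2$ holds when $s$ is at most a small power of $n/\log d$. Together with $\beta\ge r/2$, it keeps the functions in our lower bound uniformly bounded. Some restriction on $s$ is to be expected, since a uniform bound improves the rate for large $s$ even in additive models (Raskutti et al., 2012).

Solving for $m_*$ in (3.1) gives the following cases.

**Corollary 3.4.** Let $\beta\ge r/2$, fix $s\ge4r$, and let $n\to\infty$ with $\log d=o(n)$.

(i) If $d\ge n$, then $\mathcal R$ has the order (1.3). Here $D=r$ if and only if $p\ge r-1$, and $D=\lfloor(r+1)^2/4\rfloor$ if $p=1$.

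(ii) If $r=\beta=2$, then $\mathcal R\asymp n^{-2/3}+(\log d/n)^{4/5}$ for every $p\ge1$.

(iii) If $r=3$ and $p=1$, then
$$\mathcal R\asymp\min\Big\{\Big(\frac dn\Big)^{\frac{2\beta}{2\beta+3}},\,n^{-\frac{2\beta}{2\beta+4}}\Big\}+\Big(\frac{\log d}n\Big)^{\frac{2\beta}{2\beta+2}}.$$

The class in (ii) contains the ATLAS functions with bounded components, after adjusting $s$ and $L$. Thus the rate $n^{-2/3}\log(dn)$ can be improved even when no longitude is given and sparsity holds only on average.

Part (iii) shows three regimes. The risk grows polynomially in $d$ until $d\asymp n^{1/(2\beta+4)}$. It then stays at the same order until $\log d\asymp n^{1/(\beta+2)}$, after which variable selection dominates.

## 4 Generalization to Other Smoothness Classes

The approximation result behind Theorem 3.1 needs no smoothness. Let $\Pi_m$ be the orthogonal projection in $L^2(\nu)$ onto $\mathcal B_m^{\otimes d}$, a space of dimension $(\beta m)^d$. For a function that is sparse on average, a small atlas approximates as well as this whole space.

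**Theorem 4.1.** Let $f\in L^2(\nu)$ have order $r$ and satisfy $\int N_f^p\,d\nu\le s^p$. For every $m$ there are an atlas $\mathcal A$ of resolution $m$ and a function $g\in\operatorname{span}(\mathcal A)$ with
$$|\mathcal A|\le C\frac{M(m)}m,\qquad v(\mathcal A)\le Csm^{r-1},\qquad \|f-g\|\le C\|f-\Pi_mf\|.$$

Any bound on $\|f-\Pi_mf\|$ therefore yields a rate of estimation.

The Sobolev condition in (2.1) allows large derivatives on rare subgroups. The next result shows that the increase in effective dimension also occurs when derivatives are bounded everywhere.

**Proposition 4.2.** Fix $s\ge4r$, let $d\ge n$, and put $\beta'=\beta+\lceil r/2\rceil$. For large $n$, the minimax risk over those $f\in\mathcal F_d(s,p)$ with $\max_j\|\partial_j^\beta f\|_\infty\le L$ is at least $c\,n^{-2\beta'/(2\beta'+D)}$.

If $p<r-1$ and $\beta$ is large, this is polynomially slower than $n^{-2\beta/(2\beta+r)}$.

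## 5 Discussion

In a model of bounded interaction order, a moment bound on the number of locally relevant variables gives a polynomial rate, even when $d$ is exponential in a power of $n$. Exactly $r-1$ moments are needed to keep the classical effective dimension $r$.

Several questions remain. We do not know the exact rate for bounded derivatives when $p<r-1$, or outside the range of Theorem 3.3. Our polynomial-time guarantee assumes a uniform design and loses factors of $\log n$ and $\log d$. Finally, the results concern $L^2$ loss, and simultaneous confidence bands under average sparsity need a separate analysis.

## 6 Proof of the Statistical Rate

We first state three lemmas, which are proved in Appendix A. They use the following language.

A *pattern* $e$ is a map from a set $\operatorname{dom}e\subset[d]$ to $[q]$, and its size is $|e|=|\operatorname{dom}e|$. We write $w\subset e$ if $e$ extends $w$, and $e-j$ for $e$ with coordinate $j$ removed. A point $y\in[q]^d$ *matches* $e$ if $e\subset y$. The symbols $\Pr$ and $\mathrm E$ refer to a uniform $y$, and $\Pr(\cdot\mid e)$ conditions on a match. For $j\notin\operatorname{dom}w$, the *line* $(w,j)$ is the set of $q$ patterns obtained from $w$ by assigning a value to $j$.

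For a family $\mathcal H$ of patterns of size at most $r$, put
$$S(y)=\{j:\ y\text{ matches }e-j\text{ for some }e\in\mathcal H\text{ with }j\in\operatorname{dom}e\},\qquad N(y)=|S(y)|.$$
We call such a pattern $e-j$ a *witness* for $j$. It has size at most $r-1$.

The first lemma moves $f$ to a grid.

**Lemma 6.1.** Let $f$ be as in Theorem 4.1, and let $q=\beta m$. There are a family $\mathcal H$ with $(\mathrm EN^p)^{1/p}\le Cs$ and a function
$$g(x)=\sum_{e\in\mathcal H}c_e\prod_{j\in\operatorname{dom}e}\phi_{j,e(j)}(x_j) \tag{6.1}$$
with $\|f-g\|\le C\|f-\Pi_mf\|$. Each $\phi_{j,i}$ is a constant plus an element of $\mathcal B_m$ supported on one cell.

The second lemma is the source of the exponent $D$.

**Lemma 6.2.** If $\mathrm EN^p\le K^p$, then the patterns of $\mathcal H$ use at most $Kq^{r-1}$ coordinates. Its nonempty patterns can be covered by at most
$$Cq^{r-1}\sum_{t=1}^r\mathrm E\min\big\{N,\,Kq^{(r-t)/p}\big\}^t$$
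lines, where $C$ depends only on $r$.

The third lemma controls the fit on a given atlas. Its proof is the leave-one-out argument of Forster and Warmuth (2002).

**Lemma 6.3.** If (A2) holds and $\|f\|_\infty\le L$, then for every $g\in\operatorname{span}(\mathcal A)$,
$$\mathbb E\|\widehat f_{\mathcal A}-f\|_P^2\le2\|g-f\|_P^2+Cm|\mathcal A|/n.$$

*Proof of Theorem 4.1.* Take $\mathcal H$ and $g$ from Lemma 6.1, and apply Lemma 6.2 with $K=Cs$. The $t$th expectation is at most $K^t$ if $t\le p$. If $t>p$, it is at most $K^p\min\{Kq^{(r-t)/p},d\}^{t-p}$, because $N\le d$. Hence $CM(m)/m$ lines cover the nonempty patterns.

Discard the lines that contain no member of $\mathcal H$. The others use at most $Csm^{r-1}$ variables. For $e$ on a line $(w,j)$, expand the factors in (6.1) indexed by $\operatorname{dom}w$. The product lies in the span of the charts $(T,Q_T,j)$ with $T\subset\operatorname{dom}w$, where $w$ determines the cells of $Q_T$. So each line needs at most $2^{r-1}$ charts. One more chart accounts for the constant term. □

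*Proof of Theorem 3.1.* The loss is at most $4L^2$, so we may assume $\rho<1$. Then $m_*\ge2$. Put $m=m_*-1$. By the definition of $m_*$,
$$H(m)/n<sm^{-2\beta}\le4^\beta\rho,\qquad s<(2m)^{2\beta},\qquad m\le n. \tag{6.2}$$

The projection $\Pi_m$ is a product of commuting projections $\Pi_{m,j}$, one for each coordinate. The Poincaré inequality on each cell gives
$$\|f-\Pi_mf\|^2\le\sum_j\|f-\Pi_{m,j}f\|^2\lesssim m^{-2\beta}\sum_j\|\partial_j^\beta f\|^2\lesssim sm^{-2\beta}. \tag{6.3}$$

Let $\mathcal A_0$ be the atlas of Theorem 4.1. By (6.2), $\log(4v(\mathcal A_0)m)\lesssim m$, and therefore $\mathrm{pen}(\mathcal A_0)\lesssim H(m)$. Write $\Delta_{\mathcal A}=\|\widehat f_{\mathcal A}-f\|_P^2$. Lemma 6.3, (A1), (6.2) and (6.3) give
$$\mathbb E\Delta_{\mathcal A_0}+\mathrm{pen}(\mathcal A_0)/n\lesssim\rho. \tag{6.4}$$

It remains to analyze the selection step. There are at most $d^v$ sets of $v$ variables, and each carries at most $(2vm)^r$ charts of resolution $m$. Summing over $m$, $v$ and $|\mathcal A|$ shows that $\sum_{\mathcal A}e^{-\mathrm{pen}(\mathcal A)}\le1$.

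Condition on the first half of the sample. The variable
$$W_{\mathcal A}=(Y-\widehat f_{\mathcal A}(\boldsymbol X))^2-(Y-f(\boldsymbol X))^2$$
has mean $\Delta_{\mathcal A}$ and satisfies $\mathbb E|W_{\mathcal A}|^k\le k!\,C^k\Delta_{\mathcal A}$ for $k\ge2$. Let $\overline W_{\mathcal A}$ be its average over the $n_2$ points of the second half. By Bernstein's inequality, with probability at least $1-2e^{-z}$,
$$|\overline W_{\mathcal A}-\Delta_{\mathcal A}|\le\tfrac12\Delta_{\mathcal A}+C_1(\mathrm{pen}(\mathcal A)+z)/n_2\quad\text{for all }\mathcal A,$$
where $C_1$ depends on $L$ and $\sigma$. If $\lambda\ge C_1$, comparing $\widehat{\mathcal A}$ with $\mathcal A_0$ in (2.2) yields
$$\Delta_{\widehat{\mathcal A}}\le3\Delta_{\mathcal A_0}+C(\mathrm{pen}(\mathcal A_0)+z)/n.$$
Integrating over $z$ and using (6.4) completes the proof. □

## A Auxiliary Lemmas for the Estimation Rate

### A.1 Proof of Lemma 6.1

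Write $f=\sum_{|T|\le r}f_T$ for the Hoeffding decomposition under $\nu$, so that $\int f_T\,d\nu_j=0$ for $j\in T$. After changing $f$ on a null set, we may assume that this identity holds everywhere. We will evaluate $f$ at finitely many random points with absolutely continuous laws, so null sets play no role.

*Step 1: a random interpolation operator.* Let $\pi=b/2\le1/2$. For each $j$, independently, draw $U_j$ uniformly from $[0,1]$ and draw $\xi_j$ from the density $(\nu_j-\pi)/(1-\pi)$. The weight $\alpha_j=(1-\pi)\nu_j/(\nu_j-\pi)$ is at most $2$.

The nodes $z_{j,i}=(i-1+U_j)/q$, $i\in[q]$, are equally spaced, with $\beta$ of them in each cell. Let $I_jh=\sum_ih(z_{j,i})\chi_{j,i}$ be Lagrange interpolation into $\mathcal B_m$, where each $\chi_{j,i}$ is supported on one cell. Add a constant correction:
$$J_jh=I_jh+\alpha_j(\xi_j)\,(h-I_jh)(\xi_j).$$
The operator $J_j$ fixes every element of $\mathcal B_m$. Moreover,
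$$\mathbb E\int J_jh\,d\nu_j=\int h\,d\nu_j,\qquad \mathbb E\|J_jh\|^2\le C\|h\|^2. \tag{A.1}$$
The identity follows from the choice of $\alpha_j$. The inequality follows from $\|I_jh\|^2\le Cq^{-1}\sum_ih(z_{j,i})^2$. Put $J=\bigotimes_jJ_j$ and $g=Jf$.

*Step 2: the error.* Let $R_T=Jf_T-f_T$. If $j\in T\setminus T'$, then $R_{T'}$ does not depend on $(x_j,U_j,\xi_j)$, while $R_T$ averages to zero over these variables by (A.1). Hence $\mathbb E\langle R_T,R_{T'}\rangle=0$ for $T\ne T'$.

Since $J$ fixes $\Pi_mf_T$, applying the inequality in (A.1) in at most $r$ coordinates gives $\mathbb E\|R_T\|^2\le C\|f_T-\Pi_mf_T\|^2$. The functions $f_T-\Pi_mf_T$ are the Hoeffding components of $f-\Pi_mf$. Therefore
$$\mathbb E\|g-f\|^2\le C\|f-\Pi_mf\|^2. \tag{A.2}$$

*Step 3: the patterns.* Expand $f$ around the point $\xi$:
$$f=\sum_TF_T,\qquad F_T(x_T)=\sum_{T'\subset T}(-1)^{|T\setminus T'|}f(x_{T'},\xi_{-T'}).$$
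We have $F_T\equiv0$ for $|T|>r$, and $F_T(x_T)=0$ if $x_j=\xi_j$ for some $j\in T$.

For a pattern $e$ with domain $T$, let $c_e$ be the value of $F_T$ at $(z_{j,e(j)})_{j\in T}$. Let $\mathcal H=\{e:c_e\ne0\}$. Applying $J$ to each $F_T$ gives (6.1), with $\phi_{j,i}=\chi_{j,i}-\alpha_j(\xi_j)\chi_{j,i}(\xi_j)$.

*Step 4: local sparsity.* Let $\omega_1,\dots,\omega_d$ be independent Bernoulli($\pi$) variables. Given $y\in[q]^d$, define a point $Z$ by $Z_i=z_{i,y_i}$ if $\omega_i=1$ and $Z_i=\xi_i$ otherwise.

Suppose that $j\in S(y)$ has the witness $e-j$. Then
$$\omega\mapsto f(z_{j,e(j)},Z_{-j})-f(\xi_j,Z_{-j})$$
is a multilinear polynomial of degree at most $r-1$, and $c_e\ne0$ is one of its coefficients. It is nonzero with probability at least $\pi^{r-1}$. Indeed, fixing the variables outside a monomial of top degree leaves a nonzero polynomial in at most $r-1$ variables.

Whenever the polynomial is nonzero, $j$ is relevant at $Z$. Hence $N(y)\le\pi^{1-r}\mathbb E_\omega N_f(Z)$. For uniform $y$, the unconditional law of $Z$ is exactly $\nu$. Jensen's inequality gives
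$$\mathbb E\big[\mathrm EN^p\big]\le(\pi^{1-r}s)^p. \tag{A.3}$$
By Markov's inequality, some realization of $(U,\xi)$ satisfies both (A.2) and (A.3) without the outer expectation, at the cost of a factor $3$. □

### A.2 Proof of Lemma 6.2

We begin by showing that the patterns on which an event is likely extend a small set of cores.

**Lemma A.1.** Let $0<\gamma\le1$ and $O\subset[q]^d$. There is a family $\mathcal K$ of patterns with
$$\sum_{w\in\mathcal K}q^{-|w|}\le C(r,\gamma)\Pr(O)$$
such that every $e$ with $|e|\le r$ and $\Pr(O\mid e)\ge\gamma$ extends a member of $\mathcal K$.

*Proof.* Put $\gamma_r=\gamma$ and $\gamma_{k-1}=\gamma_k^2/(1+2^r)$. Call $w$ *heavy* if $|w|\le r$ and $\Pr(O\mid w)\ge\gamma_{|w|}$. Let $\mathcal K$ consist of the minimal heavy patterns. Every $e$ in the statement is heavy, so it extends one of them. If the empty pattern is heavy, the sum equals $1\le\Pr(O)/\gamma_0$.

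Otherwise, fix $k\in[r]$ and let $\mathcal K_k$ be the members of size $k$. For $|v|\le k$, define
$$\mu(v)=q^{|v|-k}\,\#\{w\in\mathcal K_k:v\subset w\}.$$
We show by downward induction on $|v|$ that $\mu(v)\le1$. This is clear for $|v|=k$.

Let $|v|<k$ and $\mu=\mu(v)>0$. By minimality, $v$ is not heavy. Let $W$ count the members of $\mathcal K_k$ that extend $v$ and are matched by $y$. Then $\mathrm E[W\mathbb 1_O\mid v]\ge\gamma_k\mu$. Grouping compatible pairs of patterns by their common part $v'$ gives
$$\mathrm E[W^2\mid v]\le\sum_{w\in\mathcal K_k,\,w\supset v}q^{|v|-k}\sum_{v\subset v'\subset w}\mu(v')\le\mu(\mu+2^r).$$
By the Cauchy–Schwarz inequality,
$$\frac{\gamma_k^2\,\mu}{\mu+2^r}\le\Pr(O\mid v)<\gamma_{k-1}=\frac{\gamma_k^2}{1+2^r}.$$
Thus $\mu<1$, which completes the induction. The same display now gives $\mu(v)\le\Pr(O\mid v)/\gamma_{k-1}$. Take $v$ empty and sum over $k$. □

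Next we count the patterns near which few variables are relevant. Say that $e$ is *$\ell$-sparse* if $\Pr(N\le\ell\mid e)\ge1/2$.

**Lemma A.2.** Let $\ell\ge1$, let $w$ be a pattern, and let $1\le t\le r-|w|$. The $\ell$-sparse patterns $e\in\mathcal H$ with $e\supsetneq w$ and $|e|\le|w|+t$ can be covered by $C\ell^tq^{t-1}$ lines.

*Proof.* Work within the set of points that match $w$. For $j\notin\operatorname{dom}w$, let $O_j$ be the event that $j\in S(y)$ and that $N(y^{(j)})\le\ell$ for some point $y^{(j)}$ agreeing with $y$ outside coordinate $j$. This event does not depend on $y_j$.

We claim that
$$\sum_j\mathbb 1_{O_j}(y)\le r\ell. \tag{A.4}$$
This is clear if the sum is less than $r$. Otherwise, choose $r$ indices $j$ with $y\in O_j$. A witness for any $i\in S(y)$ omits one of these indices, so $i\in S(y^{(j)})$ for that $j$. Hence $N(y)\le r\ell$, and the sum in (A.4) is at most $N(y)$.

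Apply Lemma A.1 to $O_j$ with $\gamma=1/2$, in the coordinates outside $\operatorname{dom}w\cup\{j\}$. Call the resulting family $\mathcal K^j$. By (A.4), there are at most $C\ell q^k$ pairs $(v,j)$ with $v\in\mathcal K^j$ and $|v|=k$.

Let $e$ be as in the statement, and choose $j\in\operatorname{dom}e\setminus\operatorname{dom}w$. Then $\Pr(O_j\mid e-j)\ge1/2$. So $e-j$ extends $w\cup v$ for some $v\in\mathcal K^j$ of size $k\le t-1$. It follows that $e$ either lies on the line $(w\cup v,j)$ or strictly extends one of its $q$ patterns.

The second case requires $k\le t-2$, and we handle it by induction, with $t-k-1$ in place of $t$. The number of lines is at most
$$\sum_{k\le t-1}C\ell q^k+\sum_{k\le t-2}C\ell q^k\cdot q\cdot C\ell^{t-k-1}q^{t-k-2}\lesssim\ell^tq^{t-1}.\qquad\square$$

*Proof of Lemma 6.2.* Each coordinate used by $\mathcal H$ belongs to $S(y)$ with probability at least $q^{1-r}$. Since $\mathrm EN\le K$, the first claim follows.

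For a nonempty $e\in\mathcal H$, let $\ell$ be the smallest number in $\{1,2,4,\dots\}$ for which $e$ is $\ell$-sparse. Then $\Pr(N>\ell/2\mid e)\ge1/2$. This also holds when $\ell=1$, because $N\ge1$ on the points matching $e$.

Put $G_\ell=\{N>\ell/(2r)\}$. We claim that some $e'\subset e$ satisfies
$$|e'|\le r-1,\qquad \Pr(G_\ell\mid e')\ge1/(2r).$$
If $|e|<r$, take $e'=e$. If $|e|=r$, write $y^e$ for $y$ overwritten by $e$. Every witness omits a coordinate of $e$, so
$$N(y^e)\le\sum_{j\in\operatorname{dom}e}N(y^{e-j}).$$
By a union bound, one of the patterns $e-j$ has the required property.

Apply Lemma A.1 to $G_\ell$ with $\gamma=1/(2r)$. Then $e$ extends a core $w$ of size $r-t$, for some $t\in[r]$. The number of cores of this size is at most
$$Cq^{r-t}\Pr(G_\ell)\le Cq^{r-t}(2rK/\ell)^p.$$
In particular, there are none unless $\ell\le CKq^{(r-t)/p}$.

For each core, Lemma A.2 covers its $\ell$-sparse strict extensions in $\mathcal H$ by $C\ell^tq^{t-1}$ lines. One more line covers the core itself if it is nonempty. Summing over dyadic $\ell$, the total is at most
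$$Cq^{r-1}\sum_{t=1}^r\ \sum_{\ell\le CKq^{(r-t)/p}}\ell^t\Pr\Big(N>\frac{\ell}{2r}\Big)\lesssim q^{r-1}\sum_{t=1}^r\mathrm E\min\{N,Kq^{(r-t)/p}\}^t.\qquad\square$$

### A.3 Proof of Lemma 6.3

Append an independent observation to the first half of the sample, and let $k$ be its index, so that there are $k$ observations in all. Let $\boldsymbol Y$ be their responses and $\mathbf G$ their hat matrix for $\operatorname{span}(\mathcal A)$. Before clipping,
$$\widehat f_{\mathcal A}(\boldsymbol X_k)=(\mathbf G\boldsymbol Y)_k-\mathbf G_{kk}Y_k.$$
We have $\operatorname{tr}\mathbf G\le\beta^rm|\mathcal A|$ and $0\le\mathbf G_{kk}\le1$. By exchangeability,
$$\mathbb E\big((\mathbf G\boldsymbol Y)_k-f(\boldsymbol X_k)\big)^2\le\|g-f\|_P^2+\sigma^2\frac{\mathbb E\operatorname{tr}\mathbf G}k,\qquad \mathbb E(\mathbf G_{kk}Y_k)^2\le(L^2+\sigma^2)\frac{\mathbb E\operatorname{tr}\mathbf G}k.$$
Clipping does not increase the error, and the lemma follows. □

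## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 3.3

The upper bound is Theorem 3.1. For the lower bound, put $m=m_*\ge s^2\ge64$, and let $\eta>0$ be a small constant.

We construct a finite set $\mathcal G\subset\mathcal F_d(s,p)$ with $|\mathcal G|\ge16$ and $\log|\mathcal G|\gtrsim H(m)$, whose pairwise squared distances are of order $\eta\rho$. The Kullback–Leibler divergences between the corresponding samples are at most $C\eta n\rho\le C\eta H(m)$. For small $\eta$, Fano's inequality then gives $\mathcal R\gtrsim\rho$.

Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $|\psi|\le1$. For a pattern $e$ with values in $[m]$, let
$$\psi_e(x)=\prod_{j\in\operatorname{dom}e}\psi(mx_j-e(j)+1).$$
Distinct $\psi_e$ are orthogonal, and so are their derivatives $\partial_j^\beta\psi_e$ for each $j$.

*Case 1: $M(m)\ge H(m)/2$.* We first choose a maximizer $t$ in (3.1). A term with $t\le p$ is at most the term with $t=r$. If $p<t\le r/2$, then $(r-t)(t-p)\le(r-t-1)(t+1-p)$, so the $t$th term is at most the next one. We may therefore assume that $t>r/2$, and that $t>p$ or $t=r$. Put
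$$k=r-t\le\beta-1,\qquad \kappa=\min\{m^{k/p},d/s\},\qquad u=\lfloor s\kappa/(4r)\rfloor\ge1,\qquad A=\lceil m^k\kappa^{-p}\rceil.$$

Choose $A$ of the $m^k$ products of cells in the first $k$ coordinates. Their union is the rare subgroup, and it has probability at most $2\kappa^{-p}$. Among the remaining coordinates, choose $t$ disjoint blocks of size $u$.

Let $\mathcal E$ consist of the patterns that specify one of the $A$ chosen products, together with one variable and one cell from each block. Their number is
$$R=A(um)^t\asymp m^rs^t\kappa^{t-p}=M(m).$$
For $\omega\in\{\pm1\}^{\mathcal E}$, define
$$f_\omega=a\sum_{e\in\mathcal E}\omega_e\psi_e,\qquad a^2=\eta\,s\,m^{r-2\beta}/R.$$

Each $f_\omega$ has order $r$. A block variable is relevant only on the rare subgroup, so
$$\Big(\int N_{f_\omega}^p\,d\nu\Big)^{1/p}\le k+tu\,(2\kappa^{-p})^{1/p}\le r+s/2\le s.$$
By orthogonality, $\sum_j\|\partial_j^\beta f_\omega\|^2\le Ca^2Rm^{2\beta-r}=C\eta s$.

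It remains to bound the supremum. Fix the cell of every variable involved. Apart from a factor of modulus at most $a$, the function $f_\omega$ is then a multilinear form with $u^t$ terms in $tu$ numbers from $[-1,1]$. Its modulus is largest at a vertex. Apply Hoeffding's inequality and a union bound over at most $m^k(2m)^{tu}$ choices of cells and vertices. For at least half of all $\omega$, every such form has squared modulus at most $Cu^{t+1}\log m$, and hence
$$\|f_\omega\|_\infty^2\le Ca^2u^{t+1}\log m\le C\eta\,s^2m^{2k-2\beta}\log m\le C\eta. \tag{B.1}$$
The last step uses $k\le\beta-1$ and $s^2\le m$. For small $\eta$, these functions belong to $\mathcal F_d(s,p)$.

A Hamming ball of radius $R/4$ contains at most a fraction $e^{-R/8}$ of all sign vectors. We can thus choose $e^{R/8}/2$ admissible vectors with mutual distances at least $R/4$. The squared distances between the corresponding functions are of order $a^2Rm^{-r}=\eta\rho$. Since $R\ge m^2$, this is the required set.

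*Case 2: $sm^{r-1}\log d>H(m)/2$.* Since $M(m)\ge(sm)^r$, we have $\log d>sm$. Put $u=\lfloor s/2\rfloor$. Among the coordinates $r,\dots,d$, choose $u$ disjoint blocks of common size $d'\ge\sqrt d\ge16$.

For each of the $m^{r-1}$ patterns $w$ with domain $[r-1]$ and each block $i$, select a variable $\iota(w,i)$ in that block. Define
$$f_\iota(x)=\sqrt\eta\,m^{-\beta}\sum_{w,i}\psi_w(x)\,\psi(x_{\iota(w,i)}).$$
Then $N_{f_\iota}\le r-1+u\le s$ and $\|f_\iota\|_\infty\le\sqrt\eta$. By orthogonality, $\sum_j\|\partial_j^\beta f_\iota\|^2\le C\eta s$. So $f_\iota\in\mathcal F_d(s,p)$ for small $\eta$.

The map $\iota$ is a word of length $R=um^{r-1}$ over $d'$ letters. A Hamming ball of radius $R/2$ contains at most $2^R(d')^{R/2}$ words. Hence there are at least $(d')^{R/4}$ words with mutual distances at least $R/2$. The corresponding functions have squared distances of order $\eta\rho$, and $R\log d'\gtrsim H(m)$. □

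### B.2 Proof of Proposition 4.2

Use the construction of Case 1 with $\beta'$ in place of $\beta$ and $m=\lceil n^{1/(2\beta'+D)}\rceil$. Since $s$ is fixed and $d\ge n$, we have $R\asymp m^D$.

The derivative $\partial_j^\beta f_\omega$ is $m^\beta$ times one of the same multilinear forms, evaluated at bounded arguments. As in (B.1),
$$\|\partial_j^\beta f_\omega\|_\infty^2\lesssim\eta\,m^{2k+2\beta-2\beta'}\log m\lesssim\eta,$$
because $k<\beta'-\beta$. For small $\eta$, the packing therefore lies in the stated subclass. Its squared distances are of order $\eta m^{-2\beta'}$, and $nm^{-2\beta'}\lesssim R$. Fano's inequality gives the claim. □

## C Proof of Proposition 3.2

We use the thresholding argument of Donoho and Johnstone (1994). Let $\theta_\psi=\langle f,\psi\rangle$. We have $\log|\Psi|\lesssim\log(dn)$ and $\|\psi\|_\infty^2\lesssim n/\log(dn)$. By Bernstein's inequality, $\max_\psi|\widehat\theta_\psi-\theta_\psi|\le\tau$ with probability at least $1-1/n$.

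On this event, each thresholded coefficient has squared error at most $9\min\{\theta_\psi^2,\tau^2\}$. So for any $g$ in the span of $R$ elements of $\Psi$,
$$\|\widetilde f-f\|^2\le9\|f-g\|^2+9R\tau^2. \tag{C.1}$$
Taking $g=0$ proves the claim whenever $\rho\log(dn)\gtrsim1$.

We may thus assume $m_*\ge2$. Let $m$ be the largest power of two below $m_*$, so that $m^r\le H(m)\lesssim n\rho$. If $m>\bar m$, then again $\rho\log(dn)\gtrsim1$.

Suppose that $m\le\bar m$. A polynomial on one cell of resolution $m$ has at most $\beta(1+\log_2m)$ nonzero multiwavelet coefficients. Each chart therefore lies in the span of $Cm(\log n)^{r-1}$ elements of $\Psi$. Apply (C.1) to the function $g$ of Theorem 4.1, with $R\lesssim M(m)(\log n)^{r-1}$, and use (6.3). □
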